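\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\overline{\Gamma}}

\title{On the Unavoidable Harm from Integrating Shapley--Scarf Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $k\ge 2$ Shapley--Scarf markets with $n$ agents in total merge, the core can harm all but $k$ agents. We ask how much of this harm is unavoidable. We consider deterministic, individually rational and Pareto optimal mechanisms that ignore the former borders, under strict preferences. The largest number of agents that such a mechanism can guarantee to leave unharmed is of order $n/k+k$. The core is exactly optimal if $n\le k(k+1)/2$, and is not optimal if $n\ge e^2k^2$. When two markets merge, a constant fraction of the agents can be protected. That fraction is below one half, and no anonymous mechanism guarantees any positive fraction.
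\end{abstract}

\section{Introduction}

In a Shapley--Scarf market, every agent owns a house and houses are traded without money. Such markets often operate on a small scale: hospitals run their own kidney exchanges, and housing providers arrange swaps among their own tenants. Kumar, Manocha and Ortega (2022) identify one reason why these markets may stay apart. If $k$ markets with $n$ agents in total merge, and the core is used before and after, as many as $n-k$ agents may end up worse off. In marriage markets, by contrast, the core never harms more than half of the agents (Ortega, 2018).

Is the core to blame, or would any efficient mechanism do as badly? We answer this question for deterministic mechanisms under strict preferences. We keep the feature of the core that makes a merger complete: the merged market is treated like any other market, so its allocation does not depend on where the borders used to be. Equivalently, one allocation must be defended against every proposal to split the market.

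The first result (Proposition \ref{prop:tiers}) applies to every Pareto optimal mechanism. For all $2\le k\le n$, some merger leaves at most $\max\{k,\lceil n/k+(k-1)/2\rceil\}$ agents unharmed. So when $n\le k(k+1)/2$, Pareto optimality alone forces a merger that harms $n-k$ agents.

For two markets, this bound leaves room for a mechanism that never harms a majority. The second result (Proposition \ref{prop:two}) shows that no individually rational and Pareto optimal mechanism achieves this. Each of them harms at least $14/27$ of the agents in arbitrarily large mergers of two markets.

The third and main result (Proposition \ref{prop:main}) is positive. There is an individually rational and Pareto optimal mechanism that leaves more than $n/(e^2k)$ agents unharmed in every merger, for all $n$ and $k$ at once. The best possible guarantee is therefore $n/k+k$, up to a factor of $1+e^2<8.4$ (Corollary \ref{cor:main}). If we divide the guarantee $n/(e^2k)$ by $1+1/\varepsilon$, we can also ensure that the average rank worsens by at most a fraction $\varepsilon$ of the preference list. Under the core, that fraction can approach one half.

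To illustrate, take 3,000 agents. If they come from three markets, the core may leave only 3 of them unharmed. Our mechanism always leaves at least 136 unharmed, and no Pareto optimal mechanism can promise more than 1,001. If they come from 77 markets, the core promises 77, and no Pareto optimal mechanism can promise more.

The last two results show what must be given up to obtain the improvement. An anonymous, Pareto optimal mechanism can harm a fraction of the agents arbitrarily close to one when two markets merge (Proposition \ref{prop:anon}). The same is true of an individually rational, Pareto optimal mechanism under which mergers never worsen the average rank (Proposition \ref{prop:rank}).

\paragraph{Structure of the paper} We review earlier work in Section \ref{sec:lit}, set up the model in Section \ref{sec:model}, and work through an example in Section \ref{sec:example}. Sections \ref{sec:neg} and \ref{sec:pos} contain the negative and positive results. Section \ref{sec:classes} treats two classes of mechanisms, and Section \ref{sec:concl} lists what remains open.

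\section{Related Literature}\label{sec:lit}

The closest paper is Kumar, Manocha and Ortega (2022), from which we take the model and both welfare measures. Their bounds concern the core. We optimize over mechanisms, and we know of no earlier guarantee in this setting beyond their $k$ unharmed agents.

The requirement that mergers harm nobody goes back to the population monotonic schemes of Sprumont (1990). Ortega (2018) shows that in marriage markets it is incompatible with Pareto optimality once it is imposed on all mergers among three or more communities. Chambers and Hayashi (2020) show that, in exchange economies, an efficient rule that treats equals equally must sometimes harm a third of the agents. Our negative results are quantitative statements of this kind for housing markets, and Proposition \ref{prop:main} supplies a guarantee of matching order.

A mechanism that sees the borders can avoid all harm by starting from the segregated allocation and making Pareto improvements, as Ortega (2018) observes. Demoor et al.\ (2026) study mechanisms that integrate groups in stages and protect each group's own core allocation. Such mechanisms keep the old borders as a source of entitlements, which our model rules out.

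Our tools come from the study of popular matchings (Abraham et al., 2007), which Kavitha et al.\ (2021) apply to housing markets. A standard example there shows that, when agents have identical preferences, any assignment can be improved for all agents but one by a cyclic shift. We use this shift in Propositions \ref{prop:tiers}, \ref{prop:two} and \ref{prop:anon}. The work lies in making the shifted allocation the forced outcome of a few separate markets.

Kavitha, Mestre and Nasre (2011) show that there is always a popular lottery over matchings, which is a maximal lottery in the sense of Fishburn (1984). It has at least as many winners as losers in expectation against each fixed alternative. We need a single allocation that does well against exponentially many alternatives simultaneously. We obtain it by redrawing from the marginals of a popular lottery and applying the permanent inequality of Egorychev (1981) and Falikman (1981).

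\section{Model}\label{sec:model}

\paragraph{Preliminary definitions} A \emph{housing market} (HM) is a pair $(N,\succ)$, where $N$ is a set of $n$ agents drawn from a fixed countably infinite set of names. Each agent owns one house, which we name after her, and has a strict preference $\succ_i$ over all houses. We write $\rk_i(h)\in\{1,\dots,n\}$ for the position of house $h$ in $\succ_i$, with $1$ the best.

An \emph{allocation} is a permutation $x$ of $N$, where $x_i$ is the house given to $i$. Agent $i$ \emph{accepts} $h$ if $h\succeq_i i$. An allocation is \emph{individually rational} if every agent accepts the house she is given. It is \emph{Pareto optimal} if no other allocation is weakly preferred by all agents. A \emph{mechanism} $\varphi$ assigns an allocation to every HM, and has one of these properties if all its allocations do. The \emph{core} mechanism selects the outcome of top trading cycles (Shapley and Scarf, 1974). It has both properties.

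An \emph{extended housing market} (EHM) is an HM together with a partition of $N$ into $k\ge2$ nonempty \emph{communities} $C_1,\dots,C_k$. Given $\varphi$, the \emph{integrated allocation} is $x=\varphi(N,\succ)$. The \emph{segregated allocation} $y$ is obtained by applying $\varphi$ to each community, with preferences restricted to its houses. Note that $x$ does not depend on the partition.

\paragraph{New definitions} Agent $i$ is \emph{harmed} if $y_i\succ_i x_i$, and \emph{unharmed} otherwise. We extend the two measures of Kumar, Manocha and Ortega (2022) to arbitrary pairs of allocations:
\[
U(x,y)=|\{i\in N: x_i\succeq_i y_i\}|,\qquad
\G(x,y)=\frac1{n^2}\sum_{i\in N}\big(\rk_i(y_i)-\rk_i(x_i)\big).
\]
These are the number of unharmed agents and the average percentile gain. Ranks always refer to the whole market.

The \emph{optimal guarantee} $u(n,k)$ is the largest integer $u$ such that some individually rational and Pareto optimal mechanism has $U(x,y)\ge u$ in every EHM with $n$ agents and $k$ communities.

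Under the core, every community has an unharmed member, since otherwise it would block. Hence $u(n,k)\ge k$. The core itself guarantees no more than $k$ (Kumar, Manocha and Ortega, 2022, Proposition 1).

Finally, an agent's \emph{local favourite} is her best house in her own community. The next observation lets us determine the segregated allocation without knowing the mechanism.

\begin{lemma}\label{lem:forced}
If no two agents have the same local favourite, then under every Pareto optimal mechanism the segregated allocation gives each agent her local favourite.
\end{lemma}

\begin{proof}
In each community the local favourites form an allocation, and it Pareto dominates every other.
\end{proof}

\section{An Example}\label{sec:example}

Table \ref{tab:ex} shows an HM with six agents. Whatever allocation a Pareto optimal mechanism chooses for it, there is a partition into $k=3$ communities for which $n-k=3$ agents are harmed.

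\begin{table}[ht]
\centering
\caption{Preferences, best first. Boxes mark the core. Underlines mark the local favourites for the communities $\{1\}$, $\{2,4\}$, $\{3,5,6\}$.}\label{tab:ex}
\medskip
\begin{tabular}{ccc|cc|c}
1&2&3&4&5&6\\ \hline
\fbox{4}&\underline{4}&4&\fbox{6}&\underline{6}&\fbox{1}\\
5&\fbox{5}&\underline{5}&1&1&2\\
\underline{1}&1&1&\underline{2}&\fbox{2}&\underline{3}\\
2&2&2&3&3&4\\
3&3&\fbox{3}&4&4&5\\
6&6&6&5&5&6
\end{tabular}
\end{table}

Take any integrated allocation. List agents $1,2,3$ as $i_1,i_2,i_3$ from best off to worst off, and list agents $4,5$ as $j_1,j_2$ in the same way. Then $i_2$ would rather have house $4$, $i_3$ would rather have house $5$, and $j_2$ would rather have house $6$.

Form the communities $\{i_1\}$, $\{i_2,4\}$ and $\{i_3,5\}$, and add agent $6$ to the community of $j_2$. The local favourites are distinct, and $i_2$, $i_3$ and $j_2$ obtain the three houses just named. All three are harmed by the merger. The table shows this construction for the core, where agents $2$, $3$ and $5$ are harmed.

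\section{Impossibility Results}\label{sec:neg}

The example has tiers of sizes $3$, $2$ and $1$, and the agents in each tier agree on how to rank the next one. The same idea works for all $n$ and $k$.

\begin{proposition}\label{prop:tiers}
Let $2\le k\le n$. For every Pareto optimal mechanism, there is an EHM with $n$ agents and $k$ communities in which
\[
U(x,y)\le\max\Big\{k,\Big\lceil \frac nk+\frac{k-1}2\Big\rceil\Big\}.
\]
In particular, at least $n-k$ agents are harmed in this EHM if $n\le k(k+1)/2$.
\end{proposition}

\begin{proof}
Let $r\ge0$ be the least integer with $n-rk\le k(k+1)/2$. The claimed bound equals $k+r$. We have $n-rk\ge k$. This is clear if $r=0$, and otherwise $n-rk\ge k(k-1)/2+1\ge k$. Thus $n-(r+1)k$ lies between $0$ and $1+\dots+(k-1)$, so it is a sum of distinct elements of $\{1,\dots,k-1\}$.

We can therefore split $N$ into tiers $T_1,\dots,T_L$ of sizes $k=m_1\ge\dots\ge m_L\ge1$, with $m_t=m_{t+1}$ for exactly $r$ values of $t$. Put $T_{L+1}=\emptyset$. Every agent in $T_t$ ranks the houses of $T_{t+1}$ first, in an order common to all of $T_t$. She ranks the houses of $T_1$ next, and all other houses last.

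Let $x$ be the allocation chosen for this HM. For each $t<L$, list $T_t$ as $i_1,\dots,i_{m_t}$ in nondecreasing order of $\rk_i(x_i)$. Each of the ranks $1,\dots,m_{t+1}$ refers to the same house for all these agents, so at most one of them attains it. It follows that, for $1\le j\le\min\{m_{t+1},m_t-1\}$, agent $i_{j+1}$ strictly prefers the $j$-th house of $T_{t+1}$ to her house in $x$. Draw a \emph{regular link} from $i_{j+1}$ to the owner of that house. If $m_t=m_{t+1}$, also draw an \emph{exceptional link} from $i_1$ to the owner of the last house of $T_{t+1}$.

Every agent outside $T_1$ has exactly one incoming link, and every agent has at most one outgoing link. So the links form $k$ disjoint paths, possibly of a single agent, that start in $T_1$ and cover $N$. Let these paths be the communities. Each contains one agent from each of the tiers $T_1,\dots,T_\ell$, for some $\ell$.

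The local favourite of an agent is the house of her successor on the path. For the last agent, it is the house of the first. These houses are distinct, so Lemma \ref{lem:forced} applies, and every agent with an outgoing regular link is harmed. There are $n-k$ links, of which $r$ are exceptional. Hence $U(x,y)\le k+r$.
\end{proof}

For fixed $k\ge3$ and large $n$, a majority can therefore be harmed. For $k=2$ the bound falls just short of a majority. To pass it, we place a small group of intermediaries between an agent and a house. The border can then open or close the route to that house, and half of the intermediaries are harmed either way.

\begin{proposition}\label{prop:two}
Let $n$ be a positive multiple of $27$. For every individually rational and Pareto optimal mechanism, there is an EHM with $n$ agents and two communities in which at least $14n/27$ agents are harmed.
\end{proposition}

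\begin{proof}
First let $n=27$. There are three \emph{main agents} $1,2,3$. For each $(a,b)\in\{1,2,3\}\times\{1,2\}$, there is a \emph{switch} made of four agents $c_{ab},z_{ab},p_{ab},q_{ab}$. We drop the subscripts within a switch. Preferences begin as follows, and each agent's own house comes next if it is not already listed:
\[
a:\ c_{a1},\,c_{a2},\,3;\qquad c:\ q,\,b;\qquad z:\ p,\,c,\,q;\qquad p:\ z;\qquad q:\ z.
\]

Let $x$ be the chosen allocation. Call switch $(a,b)$ \emph{open in $x$} if $x_a=c_{ab}$. In that case some member of the switch receives a house from outside it. By individual rationality, $c_{ab}$ receives house $b$. So for each $b$, at most one switch $(a,b)$ is open in $x$.

List the main agents as $a_1,a_2,a_3$ in nondecreasing order of rank in $x$. By the previous paragraph, $a_2$ has rank at least $2$ and $a_3$ has rank at least $3$. Call the switches $(a_2,1)$ and $(a_3,2)$ \emph{selected}. Neither is open in $x$. Put the main agents in $C_1$, and divide each switch as follows, where $i\to h$ means that $h$ is the local favourite of $i$.

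\begin{center}
\begin{tabular}{cccclc}
\toprule
$x_z$&Selected&In $C_1$&In $C_2$&Local favourites&Harmed\\
\midrule
$\ne p$&yes&$c,z,p$&$q$&$c\to b,\ z\to p,\ p\to z,\ q\to q$&$z,p$\\
$\ne p$&no&$q$&$c,z,p$&$c\to c,\ z\to p,\ p\to z,\ q\to q$&$z,p$\\
$=p$&yes&$c,p$&$z,q$&$c\to b,\ z\to q,\ p\to p,\ q\to z$&$c,q$\\
$=p$&no&$p$&$c,z,q$&$c\to q,\ z\to c,\ p\to p,\ q\to z$&$c,q$\\
\bottomrule
\end{tabular}
\end{center}

Agent $c$ is in $C_1$ exactly when her switch is selected. So the local favourites of $a_1,a_2,a_3$ are the houses $3$, $c_{a_21}$ and $c_{a_32}$. Houses $1$ and $2$ are the local favourites of $c_{a_21}$ and $c_{a_32}$. All local favourites are distinct, so Lemma \ref{lem:forced} applies. In particular, $a_2$ and $a_3$ are harmed.

It remains to check that the agents in the last column are harmed. Suppose $x_z\neq p$. Only $z$ and $p$ accept house $p$, so $x_p=p$. Under segregation $z$ and $p$ obtain their first choices, so both are harmed.

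Now suppose $x_z=p$. Then $x_p=z$ and hence $x_q=q$, so $q$ is harmed. Also $x_c\ne q$, so $c$ is harmed in the fourth row. In the third row the switch is not open in $x$, so neither $a$ nor $z$ receives house $c$. Thus $x_c=c$, and $c$ is harmed there too.

In total, at least $2+6\cdot2=14$ agents are harmed. For larger $n$, take disjoint copies of this HM, in which nobody accepts a house from another copy. An individually rational allocation restricts to one on each copy, and we divide each copy between $C_1$ and $C_2$ as above.
\end{proof}

\section{Possibility Results}\label{sec:pos}

We now show that the term $n/k$ in Proposition \ref{prop:tiers} is of the right order. The parameter $\theta$ below trades the number of losers against the size of the average loss. The case $\theta=0$ is the one that determines $u(n,k)$.

\begin{proposition}\label{prop:main}
For every $\theta\ge0$, there is an individually rational and Pareto optimal mechanism such that, in every EHM with $n$ agents and $k\ge2$ communities,
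\[
U(x,y)>\frac{n}{e^2(1+\theta)k}.
\]
If $\theta>0$, the same mechanism also satisfies $\G(x,y)\ge-1/\theta$ in every EHM.
\end{proposition}

The plan is to give each agent a cardinal scale, based on the quantiles of a popular lottery, and to choose $x$ at random among allocations that maximize the total. If $y$ is better than $x$ for almost everybody, it can then be only slightly better for most of them. This event is so unlikely that we can exclude it for all partitions together.

We need three lemmas. Fix an HM with $n$ agents and $\theta\ge0$. For a doubly stochastic matrix $P=(P_{ih})_{i,h\in N}$, define
\[
F_i(h)=\sum_{h':\,h\succ_i h'}P_{ih'}+\frac{P_{ih}}2\in[0,1],
\qquad
V(x)=\sum_{i\in N}\Big(F_i(x_i)-\frac\theta n\rk_i(x_i)\Big).
\]
Call an allocation $x$ \emph{supported} if $P_{ix_i}>0$ for all $i$. For $\theta=0$, the lottery in the next proof is the popular lottery of Kavitha, Mestre and Nasre (2011), taken over individually rational allocations.

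\begin{lemma}\label{lem:popular}
There is a doubly stochastic matrix $P$ such that every supported allocation $x$ is individually rational and Pareto optimal, and satisfies
\begin{equation}\label{eq:opt}
\sum_{i\in N}\big(F_i(y_i)-F_i(x_i)\big)\le\theta\, n\,\G(x,y)
\end{equation}
for every individually rational allocation $y$.
\end{lemma}

\begin{proof}
Consider the zero-sum game in which both players choose individually rational allocations, and the payoff of $y$ against $z$ is
\[
g(y,z)=\sum_{i\in N}\Big[\frac12\sgn\big(\rk_i(z_i)-\rk_i(y_i)\big)+\frac\theta n\big(\rk_i(z_i)-\rk_i(y_i)\big)\Big].
\]
Since $g(y,z)=-g(z,y)$, the minimax theorem gives a lottery $\rho$ over individually rational allocations with $\EE_{z\sim\rho}\,g(y,z)\le0$ for every individually rational $y$. Let $P_{ih}$ be the probability that $i$ receives $h$ under $\rho$. If $P_{ih}>0$ then $i$ accepts $h$, so supported allocations are individually rational.

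The expectation of $\frac12\sgn(\rk_i(z_i)-\rk_i(y_i))$ is $F_i(y_i)-\frac12$. Hence $\EE_{z\sim\rho}\,g(y,z)=V(y)-v$ for a constant $v$, and $V(y)\le v$ for every individually rational $y$. If $y$ and $z$ are independent draws from $\rho$, then $g(y,z)$ has mean zero. So $V$ has mean $v$ under $\rho$. Because $V$ is a sum over agents, it has mean $v$ under every lottery with marginals $P$.

Let $x$ be supported, let $X$ be its permutation matrix, and let $\eta=\frac12\min_iP_{ix_i}$. The matrix $(P-\eta X)/(1-\eta)$ is doubly stochastic and vanishes wherever $P$ does. By the Birkhoff--von Neumann theorem, it is a mixture of supported allocations. So some lottery over supported allocations has marginals $P$ and gives $x$ positive probability. Under this lottery $V$ is at most $v$ and has mean $v$. Therefore $V(x)=v\ge V(y)$ for every individually rational $y$, which is \eqref{eq:opt}.

Finally, suppose that $y$ Pareto dominates $x$. Then $y$ is individually rational. Whenever $y_i\succ_ix_i$, we have $F_i(y_i)\ge F_i(x_i)+P_{ix_i}/2>F_i(x_i)$ and $\rk_i(y_i)<\rk_i(x_i)$. Thus $V(y)>V(x)$, a contradiction.
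\end{proof}

The lottery $\rho$ may be concentrated on a few allocations, so we replace it. Define
\[
w(x)=\prod_{i\in N}P_{ix_i},\qquad \per(P)=\sum_xw(x),\qquad \mu(x)=\frac{w(x)}{\per(P)},
\]
where the sum is over all allocations. The lottery $\mu$ draws only supported allocations. Its denominator is controlled by the solution of van der Waerden's conjecture.

\begin{lemma}[Egorychev, 1981; Falikman, 1981]\label{lem:vdw}
Every doubly stochastic $n\times n$ matrix $P$ satisfies $\per(P)\ge n!/n^n$. In particular, $\per(P)>e^{-n}$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $P$ be as in Lemma \ref{lem:popular}. For every individually rational allocation $y$ and every real $t>0$,
\[
\mu\big(\{x:U(x,y)\le t\}\big)<\Big(\frac{e^2(1+\theta)t}{n}\Big)^n.
\]
\end{lemma}

\begin{proof}
Define
\[
D_i(h)=\begin{cases}F_i(y_i)-F_i(h)&\text{if }y_i\succ_ih,\\ F_i(y_i)-F_i(h)+1&\text{if }h\succeq_iy_i.\end{cases}
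\]
An unharmed agent gains fewer than $n$ ranks and a harmed agent loses, so $n\,\G(x,y)\le U(x,y)$. By \eqref{eq:opt}, every supported $x$ therefore satisfies
\begin{equation}\label{eq:budget}
\sum_{i\in N}D_i(x_i)\le(1+\theta)\,U(x,y).
\end{equation}

Next we claim that, for every agent $i$ and every $\lambda>0$,
\begin{equation}\label{eq:laplace}
\sum_{h\in N}P_{ih}\,e^{-\lambda D_i(h)}\le\frac1\lambda.
\end{equation}
List the houses as $h_1,\dots,h_n$, taking first those that $i$ ranks below $y_i$, from best to worst, and then the others, from best to worst. Put $s_0=0$ and $s_r=P_{ih_1}+\dots+P_{ih_r}$. In both cases of the definition of $D_i$,
\[
D_i(h_r)=\frac{P_{iy_i}}2+s_{r-1}+\frac{P_{ih_r}}2\ \ge\ \frac{s_{r-1}+s_r}2 .
\]
Indeed, in the first case $s_{r-1}$ is the mass strictly between $y_i$ and $h_r$. In the second, it is the mass strictly below $y_i$ plus the mass strictly above $h_r$. The value of a convex function at the midpoint of an interval is at most its average over the interval. Hence
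\[
P_{ih_r}e^{-\lambda D_i(h_r)}\le\int_{s_{r-1}}^{s_r}e^{-\lambda s}\,ds,
\]
and summing over $r$ gives \eqref{eq:laplace}.

Let $B$ be the set of supported $x$ with $U(x,y)\le t$, and let $\lambda=n/((1+\theta)t)$. By \eqref{eq:budget}, $\lambda\sum_iD_i(x_i)\le n$ for $x\in B$. Therefore
\[
\sum_{x\in B}w(x)
\le e^n\sum_{x\in B}\prod_{i\in N}P_{ix_i}e^{-\lambda D_i(x_i)}
\le e^n\prod_{i\in N}\sum_{h\in N}P_{ih}e^{-\lambda D_i(h)}
\le\Big(\frac e\lambda\Big)^n.
\]
The second inequality extends the sum from $B$ to all maps from $N$ to $N$, and the third is \eqref{eq:laplace}. Dividing by $\per(P)>e^{-n}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We define $\varphi$ by induction on the number of agents. A single agent keeps her house. Suppose that $\varphi$ is defined, individually rational and Pareto optimal on all HMs with fewer than $n$ agents, and take an HM with $n$ agents. Each partition $C$ into at least two communities then has a segregated allocation $y^C$, which is individually rational.

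Take $P$ from Lemma \ref{lem:popular} and draw $x$ from $\mu$. Say that a partition $C$ into $k$ communities \emph{defeats} $x$ if $U(x,y^C)\le n/(e^2(1+\theta)k)$. By Lemma \ref{lem:tail}, this has probability less than $k^{-n}$. There are at most $k^n/k!$ partitions into $k$ communities. So the probability that some partition defeats $x$ is less than
\[
\sum_{k\ge2}\frac1{k!}=e-2<1.
\]
Let $\varphi(N,\succ)$ be a supported allocation that no partition defeats. By Lemma \ref{lem:popular}, it is individually rational and Pareto optimal, which completes the induction. The left side of \eqref{eq:opt} is at least $-n$, so $\G(x,y^C)\ge-1/\theta$ when $\theta>0$.
\end{proof}

\begin{corollary}\label{cor:main}
For all $2\le k\le n$,
\[
\frac1{1+e^2}\Big(\frac nk+k\Big)\le u(n,k)\le\frac nk+k.
\]
Moreover, $u(n,k)=k$ if $n\le k(k+1)/2$, and $u(n,k)>k$ if $n\ge e^2k^2$.
\end{corollary}

\begin{proof}
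The core gives $u(n,k)\ge k$, and Proposition \ref{prop:main} with $\theta=0$ gives $e^2u(n,k)>n/k$. The second inequality proves the last claim, and the sum of the two proves the lower bound. The upper bounds follow from Proposition \ref{prop:tiers}.
\end{proof}

Thus the core is within a constant factor of the optimal guarantee exactly when the number of communities is at least of order $\sqrt n$.

\paragraph{Other interpretations} The proof uses nothing about the communities' own allocations except individual rationality. Suppose that any community that secedes would use some fixed individually rational mechanism, such as the core. Then every HM has an individually rational and Pareto optimal allocation against which no split into $k$ communities is strictly preferred by a fraction $1-1/(e^2k)$ of the agents.

If we halve the guarantee, there is no need to inspect the partitions. By the same sum with $\theta=0$, one draw from $\mu$ leaves more than $n/(2e^2k)$ agents unharmed for all partitions simultaneously, with probability at least $1-2^{-n}$.

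\section{Specific Classes of Mechanisms}\label{sec:classes}

The core is the only individually rational, Pareto optimal and strategy-proof mechanism (Ma, 1994), so the mechanism of Proposition \ref{prop:main} is manipulable. We now show that two other natural requirements also rule out protecting a constant fraction of the agents.

A mechanism is \emph{anonymous} if renaming the agents, together with their houses, renames the chosen allocation in the same way. The core is anonymous. Our mechanism may use names when it picks an undefeated allocation, and this cannot be avoided.

\begin{proposition}\label{prop:anon}
Let $d\ge2$ and $n=d\,2^{d^2}$. For every anonymous and Pareto optimal mechanism, there is an EHM with two communities of $n/2$ agents each in which $U(x,y)\le n/d$.
\end{proposition}

\begin{proof}
Let $W$ be the vector space over $\mathbb F_2$ with basis $\{s_{ab}:1\le a,b\le d\}$, and identify $N$ with $\{1,\dots,d\}\times W$. The preference of agent $(a,0)$ begins
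\[
(1,s_{a1}),\ (2,s_{a2}),\ \dots,\ (d,s_{ad})
\]
and continues in any order. The preference of $(a,g)$ is obtained by adding $g$ to the second coordinate of every house in that list.

Adding a fixed vector to all second coordinates is a renaming that leaves the HM unchanged. By anonymity, the chosen allocation has the form $x_{(a,g)}=(\pi(a),g+t_a)$. The map $\pi$ is a permutation because $x$ is. The house of $(a,g)$ has rank $\pi(a)$ if $t_a=s_{a\pi(a)}$, and rank greater than $d$ otherwise. In both cases its rank is at least $\pi(a)$.

Let $\sigma(a)=\pi(a)-1$ if $\pi(a)>1$, and $\sigma(a)=d$ otherwise. Define a linear map $\chi:W\to\mathbb F_2$ by $\chi(s_{ab})=0$ if $b=\sigma(a)$, and $\chi(s_{ab})=1$ otherwise. Divide the agents $(a,g)$ into two communities according to $\chi(g)$. Since $\chi\ne0$, the communities have equal size.

Among the first $d$ choices of $(a,g)$, only $(\sigma(a),g+s_{a\sigma(a)})$ lies in her community. It is her local favourite, and has rank $\sigma(a)$. These houses are distinct because $\sigma$ is a permutation. By Lemma \ref{lem:forced}, every agent $(a,g)$ with $\pi(a)>1$ is harmed, which leaves at most $n/d$ unharmed.
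\end{proof}

The second requirement limits the average loss. A mechanism that minimizes the sum of ranks over individually rational allocations is Pareto optimal and always has $\G\ge0$. Proposition \ref{prop:main} gives $\G\ge-\varepsilon$ while protecting a fraction of the agents that shrinks with $\varepsilon$. Some shrinkage is necessary.

\begin{proposition}\label{prop:rank}
Let $n\ge2$ and $\varepsilon\ge0$. Suppose that an individually rational and Pareto optimal mechanism has $\G(x,y)\ge-\varepsilon$ in every EHM with $n$ agents and two communities. Then $U(x,y)\le2\sqrt{\varepsilon n^2+n}+3$ in one such EHM.
\end{proposition}

\begin{proof}
Let $b=\lfloor\sqrt{\varepsilon n^2+n}\rfloor+1$. The claim is trivial if $n\le2b+1$, so assume $n\ge2b+2$. Split $N$ into one agent $z$ and sets $A$, $B$, $Q$ of sizes $n-2b-1$, $b$, $b$. Arrange $A\cup\{z\}$ in one directed cycle and $B\cup\{z\}$ in another. Preferences begin as follows.
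\begin{enumerate}
\item Agent $z$ ranks her successor in $A$, then her successor in $B$, then her own house.
\item An agent in $A$ ranks her successor, then her own house.
\item An agent in $B$ ranks her successor, then all houses of $Q$, then her own house.
\item An agent in $Q$ ranks her own house first.
\end{enumerate}

In an individually rational allocation, the agents of $Q$ keep their houses. So there are three such allocations: no trade, the allocation $\alpha$ in which only the first cycle trades, and the allocation $\beta$ in which only the second does. No trade is Pareto dominated, so $x\in\{\alpha,\beta\}$. By the same reasoning, the partition $\{A,N\setminus A\}$ has segregated allocation $\beta$, and $\{B,N\setminus B\}$ has segregated allocation $\alpha$. Now
\[
n^2\,\G(\alpha,\beta)=(n-2b)-b(b+1)<n-b^2<-\varepsilon n^2,
\]
so $x=\beta$. For the partition $\{B,N\setminus B\}$, all of $A\cup\{z\}$ is then harmed, and $U(x,y)=2b$.
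\end{proof}

\section{Conclusion}\label{sec:concl}

Whether the core is to blame depends on how many markets merge. When they are many and small, no efficient mechanism that ignores the old borders has a better worst case. When they are few and large, a constant fraction of the agents can be protected, although only by giving up both anonymity and strategy-proofness. Even then, the guarantee of one half that holds in marriage markets is out of reach.

We leave three questions open. First, we have not found the exact constants. For two large markets, the fraction that can be protected lies between $1/(2e^2)$ and about $13/27$. Second, the lower bound in Corollary \ref{cor:main} uses one mechanism for small $k$ and the core for large $k$. We do not know whether a single mechanism is optimal up to a constant factor for every $k$. Third, when the average loss from merging two large markets is capped at a small $\varepsilon$, Propositions \ref{prop:main} and \ref{prop:rank} place the protected fraction only between orders $\varepsilon$ and $\sqrt\varepsilon$.

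\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abraham, D., R. Irving, T. Kavitha and K. Mehlhorn (2007): ``Popular matchings,'' \emph{SIAM Journal on Computing}, 37, 1030--1045.
\item Chambers, C. and T. Hayashi (2020): ``Can everyone benefit from economic integration?'' \emph{Journal of Public Economic Theory}, 22, 821--833.
\item Demoor, L., M. Jan\'e-Ballar\'in, P. Nunn, S. Pramanik, A. Pr\'evotat and M. Yokoo (2026): ``Non-obvious manipulability with groups in Shapley--Scarf housing markets,'' arXiv:2608.15631.
\item Egorychev, G. (1981): ``The solution of van der Waerden's problem for permanents,'' \emph{Advances in Mathematics}, 42, 299--305.
\item Falikman, D. (1981): ``Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix,'' \emph{Mathematical Notes}, 29, 475--479.
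\item Fishburn, P. (1984): ``Probabilistic social choice based on simple voting comparisons,'' \emph{Review of Economic Studies}, 51, 683--692.
\item Kavitha, T., T. Kir\'aly, J. Matuschke, I. Schlotter and U. Schmidt-Kraepelin (2021): ``The popular assignment problem: when cardinality is more important than popularity,'' arXiv:2110.10984.
\item Kavitha, T., J. Mestre and M. Nasre (2011): ``Popular mixed matchings,'' \emph{Theoretical Computer Science}, 412, 2679--2690.
\item Kumar, R., K. Manocha and J. Ortega (2022): ``On the integration of Shapley--Scarf markets,'' \emph{Journal of Mathematical Economics}, 100; arXiv:2004.09075.
\item Ma, J. (1994): ``Strategy-proofness and the strict core in a market with indivisibilities,'' \emph{International Journal of Game Theory}, 23, 75--83.
\item Ortega, J. (2018): ``Social integration in two-sided matching markets,'' \emph{Journal of Mathematical Economics}, 78, 119--126.
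\item Shapley, L. and H. Scarf (1974): ``On cores and indivisibility,'' \emph{Journal of Mathematical Economics}, 1, 23--37.
\item Sprumont, Y. (1990): ``Population monotonic allocation schemes for cooperative games with transferable utility,'' \emph{Games and Economic Behavior}, 2, 378--394.
\end{list}

\end{document}
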